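\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rk}{rk}

\title{Positive cubature rules that asymptotically attain the parameter count over the three-dimensional simplex and sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized moment problem that encodes cubature of degree $t$ over the simplex, the sphere and the ball of dimension three. If there are $D_t$ moment equations, then Tchakaloff's theorem gives a positive rule with $D_t$ nodes, and Gauss product rules use about $3D_t/4$. Since a node carries four parameters, one expects $D_t/4$ to suffice. We prove that $(1/4+o(1))D_t$ nodes do suffice as $t\to\infty$, for every fixed positive continuous density. In particular, the tetrahedron has positive rules of degree $t$ with $(1+o(1))t^3/24$ nodes. The constant $1/4$ is best possible for densities that are generic in the sense of Baire. The rules are built from randomly shifted and rotated hexagonal layers. The proof is not constructive.
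\end{abstract}

\section{Introduction}
Let $K$ be a compact subset of a Euclidean space and $\mu$ a finite positive Borel measure on $K$. A \emph{positive cubature rule of degree $t$} is a finite atomic solution $\nu$ of the moment problem
\begin{equation}\label{gmp}
\nu\in\mathcal M(K)_+,\qquad \int_K \mathbf x^\alpha\dd\nu=\int_K \mathbf x^\alpha\dd\mu\quad\forall\,|\alpha|\le t,
\end{equation}
where $\mathcal M(K)_+$ is the cone of positive measures on $K$. Write $N_t(\mu)$ for the least number of atoms, or \emph{nodes}, of such a rule. Write $D_t$ for the dimension of the space of polynomial functions of degree at most $t$ on $K$.

The construction of optimal rules is one of the applications that motivate the analysis by Kirschner and De Klerk \cite{KdK} of the generalized moment problem (GMP) over the simplex and the sphere; see also \cite{RB}. The general theory of the GMP guarantees only Tchakaloff's bound $N_t(\mu)\le D_t$ \cite{Tch}.

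In this paper $K$ is the tetrahedron $\Delta_3=\{\mathbf x\in\R^4_+:x_1+\dots+x_4=1\}$, the unit sphere $\mathcal S^3\subset\R^4$, or the unit ball $B^3\subset\R^3$. A node then has three coordinates and a weight, so counting parameters suggests $D_t/4$ nodes. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{claim}
\limsup_{t\to\infty}\frac{N_t(\mu)}{D_t}\le\frac14
\end{equation}
whenever $\mu$ has a positive continuous density. On $\Delta_3$ and $B^3$ the density may also be multiplied by a Jacobi weight. For a residual set of positive continuous densities the limit exists and equals $1/4$. We do not prove a matching lower bound for any particular density.

\textbf{Outline of the paper.} Sections \ref{earlier} and \ref{notation} cover earlier work and notation. In Section \ref{hex} we solve a balancing problem for the planar hexagonal lattice. Section \ref{layers} uses it to construct a periodic rule on $\R^3$ that has the required number of nodes and can absorb small errors. In Section \ref{curved} we move this rule to the sphere, the simplex and the ball. Section \ref{conclusion} lists what remains open.

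\subsection{Earlier work}\label{earlier}
\textbf{Numbers of nodes.} The parameter count has served as the measure of efficiency of a rule since McLaren's work \cite{McL} on $\mathcal S^2$. Efficient rules of moderate degree have been computed in two and three dimensions, see e.g.\ \cite{XG,DW}. For arbitrary degree, the Gauss product rules \cite{Str} have $(3/4+o(1))D_t$ nodes on each of our three domains. We know of no published proof of a smaller constant for the tetrahedron.

Riener and Schweighofer \cite{RS} improve Tchakaloff's bound for all measures in the plane. Di Dio and Kummer \cite{dDK} show that it is almost attained by special measures in high dimension. The Alexander--Hirschowitz theorem \cite{AH} confirms the parameter count for generic moments and complex nodes, but it gives neither positivity nor a statement about a given measure.

\textbf{Methods.} Lemma \ref{stationary} adapts a stationarity argument for secant varieties, due to {\AA}dlandsvik \cite{Adl} and used for group actions by Blomenhofer and Casarotti \cite{BC}. Our layers are not in general position, so we combine it with a sharp threshold argument \cite{FK}. The use of a doubly transitive symmetry for this purpose follows Kudekar et al.\ \cite{Kud}.

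Correcting an approximate rule by means of a sampling inequality goes back to \cite{MNW}, and a topological argument with moving nodes is used in \cite{BRV}. Our compactness arguments are in the spirit of Beurling's weak limits. The local resemblance of polynomials to band-limited functions is also exploited by Huang \cite{Hua}.

\subsection{Notation}\label{notation}
We set $a_+=\max(a,0)$. For a finite set $S$ in a vector space, $\rk S$ is one more than the dimension of its affine hull, and $\rk\emptyset=0$. A function \emph{vanishes doubly} at a point if its value and its gradient vanish there. Frequencies refer to the exponentials $e^{i\xi\cdot x}$, and the \emph{spectrum} of a function is the support of its Fourier transform. The open unit disc is $\mathbb D$. The \emph{circular mean} of a function on $\R^2$ is its average over $|x|=r$, regarded as a function of $r$.

\section{A balancing problem for the hexagonal lattice}\label{hex}
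Call $m:\R^2\to\R_+$ \emph{admissible} for a planar lattice if
\begin{equation}\label{adm}
\sum_{x\in S}m(x)\le\rk S+1
\end{equation}
for every finite subset $S$ of a coset of the lattice. Let $\Lambda$ be the hexagonal lattice with minimum distance $1$, so that $\det\Lambda=\sqrt3/2$. Put
\[p(r)=\tfrac{3\sqrt3}{\pi}\sqrt{1-r^2}.\]
In Section \ref{layers}, an admissible function describes how a planar layer of nodes can spend its parameters on the horizontal frequencies. The function $p$ is proportional to the number of equations above a horizontal frequency.

\begin{prop}\label{balance}
There is a measurable function $m$ that is admissible for $\Lambda$, vanishes outside $\mathbb D$, and has circular mean $p$ for almost every $r\in(0,1)$.
\end{prop}

\subsection{An initial solution}
We set $m=0$ on a null set of degenerate cosets. Any other coset contains the vertices $x_1,x_2,x_3$ of a unit equilateral triangle with the origin in its interior. Order them so that $r_i=|x_i|$ increases. The barycentric coordinates $\lambda_1\ge\lambda_2\ge\lambda_3$ of the origin satisfy
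\begin{equation}\label{bary}
r_i\le1-\lambda_i\le 2r_i/\sqrt3 .
\end{equation}
The only other points of the coset at distance less than $1$ from the triangle are the reflections of its vertices in the opposite sides. The reflection of $x_i$ has squared norm $1+\lambda_i+\lambda_i^2-\lambda_j\lambda_k$, where $\{i,j,k\}=\{1,2,3\}$. Hence only the reflection $x_4$ of $x_3$ can lie in $\mathbb D$.

In each coset we distribute a unit \emph{bonus} over the points in $\mathbb D$. If $x_4\in\mathbb D$, we also distribute a unit \emph{penalty} over them. However this is done, the function $m=1+\text{bonus}-\text{penalty}$ on $\mathbb D$ is admissible. It sums to $4$ on each coset, so $\int m=2\sqrt3=\int_{\mathbb D}p$.

Initially, give $x_i$ the bonus $\lambda_i$ for $i\le3$, and give $x_4$ the penalty. The circular means of the penalty and the bonus are
\[g(r)=\tfrac6\pi\arccos\tfrac{\sqrt3}{2r},\qquad
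h(r)=\tfrac6\pi\int_0^{\pi/6}\Big(1-\tfrac{2r}{\sqrt3}\cos\chi\Big)_+\dd\chi ,\]
where the arccosine of a number larger than $1$ is read as $0$. The circular mean of $m$ thus exceeds $p$ by $q-g$, where $q=1+h-p$. The function $q$ is convex, and
\[q(r)\ge q_0(r):=2-\tfrac{2\sqrt3}{\pi}r-p(r)\ge2-\tfrac{\sqrt{39}}\pi>0,\]
with $q=q_0$ for $r\le\sqrt3/2$.

We also need
\[\varphi_\rho(r)=\tfrac6\pi\arccos\frac{r^2+3-\rho^2}{2\sqrt3\,r},\qquad
P=0.18\,\varphi_{0.9}+0.07\,\varphi_{0.96}+0.25\,\varphi_{0.98}.\]
For $\rho<1$, the number $\varphi_\rho(r)$ is the fraction of the circle $|x|=r$ that belongs to a pair $\{x_3,x_4\}$ whose other member has norm at most $\rho$. The functions $g$ and $\varphi_\rho$ are concave where they are positive, being arccosines of positive convex functions. The following values are correct up to $10^{-4}$.
\begin{center}\footnotesize
\begin{tabular}{c|ccccccccccc}
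$r$&0&0.1&0.3&0.45&5/8&$\sqrt3-0.98$&0.78&$\sqrt3-0.9$&0.9&0.96&0.98\\\hline
$q$&.3460&.2440&.0914&.0267&.0197&.0806&.1049&.1651&.3004&.5398&.6716\\
$P$&&&&&&0&.1098&.1922&.3458&&\\
$g$&&&&&&&&&.5264&.8521&.9303
\end{tabular}
\end{center}

\subsection{Proof of Proposition \ref{balance}}
We correct $m$ by transfers between points of the same coset. Their feasibility is checked in Step 4.

\textbf{Step 1: transfers from $x_3$ to $x_4$.} If $r_4\le0.9$, transfer $1/2$. If $r_3\le0.9<r_4$, transfer $0.32\,\theta(r_3)$ when $r_4\le0.96$, and $0.25\,\theta(r_3)$ when $0.96<r_4\le0.98$. As $\theta(r)$ runs through $[0,1]$, the remaining excess at a radius $r\le0.9$ runs from $q-\varphi_{0.9}/2$ to $q-P$.

The first of these is positive. Indeed, at $r=7/8$ the convex function $q_0-\varphi_{0.9}/2$ on $[\sqrt3-0.9,0.9]$ has value greater than $0.02$ and slope in $(-0.43,0)$. We can therefore choose $\theta$ so that the excess on $[0,0.9]$ is
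\[e=(q-P)_+.\]
We have $e=q$ on $[0,0.75]$. By the table and convexity, $e=0$ on $[0.78,\sqrt3-0.9]$ and on $[\sqrt3-0.9,0.9]$. Moreover $e\le0.081$ on $[5/8,0.78]$. For the last claim, use $q$ up to $\sqrt3-0.98$. Beyond that point use the convex function $q-\varphi_{0.98}/4$, which is less than $0.01$ at $0.78$.

\textbf{Step 2: small radii.} If $r_1<0.1$, transfer $q(r_1)\le0.35$ from $x_1$ to $x_2$. This removes the excess on $[0,0.1)$. The receiving points have norm $r>0.9$. By the sine rule they fill a fraction at most $\frac6\pi\arcsin\frac1{2r}-1\le1.26(1-r)$ of their circle. So they add at most $(1-r)/2$ to the circular mean.

Let $b$ be the amount by which the circular mean now falls short of $p$ on $(0.9,1)$. Then
\[c\,g-q-(1-r)/2\le b\le g+p-1,\]
where $c=0.68$, $0.75$ and $1$ on $[0.9,0.96]$, $[0.96,0.98]$ and $[0.98,1]$, respectively. On each interval the left side is concave and nonnegative at the endpoints. The right side is concave. At $r^2=8/9$ it has value less than $0.3275$ and slope in $(0,0.03)$, and at $r^2=0.83$ it is less than $0.29$. Hence
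\[0\le b\le0.33,\qquad b\le0.29\ \text{ for } r^2\le0.83 .\]

\textbf{Step 3: transfers between neighbours.} Call $\int 2\pi r f(r)\dd r$ the \emph{mass} of $f$. The remaining excess $e$ on $[0.1,0.78]$ and the deficit $b$ have equal mass.

Suppose $0\le e'\le e$ and $0\le b'\le b$ both have mass $M$. For all $x,x'$ in the same coset with $|x-x'|=1$, transfer from $x$ to $x'$ the amount
\begin{equation}\label{flow}
\frac{\pi^2}{3M}\,y\,e'(|x|)\,b'(|x'|),
\end{equation}
where $y$ is the distance from the origin to the line through $x$ and $x'$. In the variables $u=|x|^2$ and $v=|x'|^2$, such pairs have measure $(3/y)\dd u\dd v$. The reason is that there are six directions, two sides, and Jacobian $4y$. All the radii concerned occur together, because $|x|+|x'|>1$. So \eqref{flow} cancels exactly $e'$ against $b'$.

An antiderivative of $2\pi rq_0$ is $2\pi r^2-4r^3/\sqrt3+2\sqrt3(1-r^2)^{3/2}$. It shows that $e$ has mass at least $0.0656$ on $[0.1,5/8]$, and at least $0.0896$ in total. The mass of $b$ on $\{r^2\le0.83\}$ is at most $0.0183$. Its mass on $\{r^2>0.83\}$ is therefore at least $0.0713$, and it exceeds the mass of $e$ on $(5/8,0.78]$.

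We apply \eqref{flow} twice. First we cancel $e$ on $(5/8,0.78]$ against a multiple of $b$ on $\{r^2>0.83\}$. Here $y\le|x|\sqrt{1-|x|^2/4}\le0.72$, so each transfer is at most
\[\frac{\pi^2}{3}\cdot\frac{0.72\cdot0.081\cdot0.33}{0.0713}<0.9 .\]
Then we cancel $e$ on $[0.1,5/8]$ against the rest of $b$. Each transfer from a point of norm $r$ is at most $\kappa(r)y/r$, where $\kappa(r)=16.55\,rq(r)$. Bounding $q$ by its chords gives $\kappa\le0.56$, $0.46$ and $0.29$ on $[0.1,0.3]$, $[0.3,0.45]$ and $[0.45,5/8]$, respectively. By \eqref{bary} and $\lambda_1\ge1/3$, it follows that $\kappa(r_1)\le\lambda_1$ whenever $r_1\ge0.1$. The circular mean now equals $p$.

\textbf{Step 4: feasibility.} Any transfer can be made by moving bonus. A transfer to $x_4$ can also be made by moving penalty in the opposite direction. Let $f_i$ be the total amount sent by $x_i$. It suffices to check that $x_i$ sends at most $\lambda_i$ to points other than $x_4$, and that
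\begin{equation}\label{feas}
\sum_{i=1}^3(f_i-\lambda_i)_+\le1 .
\end{equation}
If $r_1<0.1$, only Step 2 applies, and both conditions are clear. So let $r_1\ge0.1$. Note that $r_1\le1/\sqrt3<5/8$ and $r_2\ge1/2$.

In Step 3, a point of norm $r\ge1/2$ sends only to points of squared norm greater than $1-r+r^2$. The segment to such a point makes an angle larger than $\pi/3$ with the segment to the origin, so that point is $x_4$. Thus $x_2$ and $x_3$ send only to $x_4$. We have $f_2\le0.9$, and $f_3$ comes from Step 1 alone.

For the transfers from $x_1$ to $x_2$, $x_3$ and $x_4$, the ratios $y/r_1$ are $\sin\psi$, $\sin(\pi/3-\psi)$ and $\sin(\pi/3+\psi)$, for some $\psi\in[0,\pi/6]$. The first two have sum at most $1$. Together with $\kappa(r_1)\le\lambda_1$, this gives the first condition. For \eqref{feas} there are two cases.
\begin{itemize}
\item Let $r_3\le0.9$. Then $f_1\le\lambda_1$, and we are done if $f_2=0$. If $f_2>0$, then $f_3\le0.32$ and $r_2\le0.78$. Hence $\lambda_2+\lambda_3\ge r_1\ge0.22$, and the sum in \eqref{feas} is at most $\max(0.9,\ 0.9+0.32-0.22)=1$.
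\item Let $r_3>0.9$. Then $f_3=0$ and $f_1\le2\lambda_1$, so we are done if $f_2=0$. If $f_2>0$, then $x_2$ receives nothing, and $f_1\le0.56\sqrt3<0.97$. Also $\lambda_1+\lambda_2\ge r_3>0.9$. The sum in \eqref{feas} is therefore at most $0.97$.\qed
\end{itemize}

\section{A periodic rule made of hexagonal layers}\label{layers}
Fix a small $\gamma>0$.

\begin{lemma}\label{types}
There are lattices $\Lambda_1,\dots,\Lambda_s\subset\mathbb Q^2$ of minimum distance at least $1$ and determinant at most $(1+\gamma)\sqrt3/2$, and continuous functions $m_j$ admissible for $\Lambda_j$, such that $\int_{\mathbb D}|s^{-1}\sum_jm_j-p|<\gamma^2$.
\end{lemma}
\begin{proof}
The conditions \eqref{adm} are convex and translation invariant, so they survive mollification. We may thus replace the function of Proposition \ref{balance} by a continuous, compactly supported, admissible $m$ that is close to it in $L^1$. The circular mean of $m$ is a uniform limit of finite averages of rotations of $m$. Replace each rotation by a nearby linear map $A_j$ with $|A_jx|\ge|x|$ and $A_j\Lambda\subset\mathbb Q^2$. Put $\Lambda_j=A_j\Lambda$ and $m_j=m\circ A_j^{-1}$.
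\end{proof}

Choose an integer $Q>3/\gamma$ such that $Q^{-1}\Z^2$ contains every $\Lambda_j$, and so large that $\mathcal A=Q^{-1}\Z^2\cap\mathbb D$ satisfies
\begin{equation}\label{riemann}
\sum_{\xi\in\mathcal A}\Big|s^{-1}\sum_jm_j(\xi)-p(|\xi|)\Big|\le\gamma^2Q^2 .
\end{equation}
These data remain fixed while a prime $L$ tends to infinity. Put $\omega=e^{2\pi i/L}$ and $J=(1-\gamma)^2\frac{3\sqrt3}{2\pi}L<L$. On the torus $\mathbb T=(\R/2\pi Q\Z)^2\times\R/2\pi J\Z$, the frequencies of norm less than $1$ are the points $(\xi,\eta/J)$ with $(\xi,\eta)$ in
\[\mathcal B=\{(\xi,\eta)\in\mathcal A\times\Z:|\eta|<J\sqrt{1-|\xi|^2}\}.\]
The fibre of $\mathcal B$ over $\xi$ has $n_\xi=(1-\gamma)^2Lp(|\xi|)+O(1)$ elements.

Let $X_j\subset(\R/2\pi Q\Z)^2$ be the annihilator of $\Lambda_j$. It has $Q^2\det\Lambda_j$ elements. The \emph{layer} of type $j$, offset $y$ and height $z\in\Z/L\Z$ is the set $(y+X_j)\times\{2\pi Jz/L\}$.

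Identify the dual of the space of trigonometric polynomials with the above frequencies with $E=\mathbb C^{\mathcal B}$. The values and first derivatives at the points of a layer span the subspace $T_j(y,z)\subset E$ generated by the vectors
\begin{equation}\label{gens}
\mathbf 1_C(\xi)\,\ell(\xi,\eta)\,e^{i\xi\cdot y}\omega^{\eta z},\qquad C\text{ a coset of }\Lambda_j,\quad\ell\text{ affine}.
\end{equation}
It lies in the space $E_z$ of all vectors $(\alpha_\xi+\beta_\xi\eta)\omega^{\eta z}$, which has dimension $2|\mathcal A|$ for large $L$. We will show that slightly more than $L$ layers span almost all of $E$. The heights have to be equally spaced to make the rule exact, so only the types and offsets are at our disposal.

\subsection{Rank analysis}
Consider an event in a product of $n$ finite probability spaces. A coordinate is \emph{influential} at a point if changing that coordinate alone can change whether the event holds. The probability of this is its \emph{influence}.

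\begin{thm}[\cite{BKKKL}]\label{kkl}
If the event has probability $\Pi$, then some coordinate has influence at least $c\,\Pi(1-\Pi)(\log n)/n$, where $c>0$ is an absolute constant.
\end{thm}

We use a random configuration with a parameter $\tau\in[\gamma/2,\gamma]$. Independently at each height, place one \emph{base layer} with probability $1-\gamma$, together with a Poisson number of further layers with mean $\tau$. All types and offsets are independent and uniform. Let $S$ be the sum of the spaces of all layers. Let $S^z$ be the same sum with the layers at height $z$ omitted.

\begin{lemma}\label{stationary}
There are a value of $\tau$ and subspaces $U_\xi\subset\operatorname{span}\{1,\eta\}$ for $\xi\in\mathcal A$, all depending on $L$, with the following property. Let $W_z\subset E_z$ consist of the vectors with $\alpha_\xi+\beta_\xi\eta\in U_\xi$ for all $\xi$. Then, uniformly in $j,y,z$, with probability $1-o(1)$,
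\[T_j(y,z)\cap S^z\subset W_z\qquad\text{and}\qquad W_z\subset S^{z'}\ \text{ for every height }z'.\]
\end{lemma}
\begin{proof}
Let $T=T_j(0,0)$. The \emph{state} of a height lists its number of layers of each type. Given the states, $\dim(T\cap S^0)=\dim T+\dim S^0-\dim(T+S^0)$ is almost surely constant, since ranks of analytic matrices are constant almost everywhere. Call this value $\delta_j$. It is a nondecreasing function of the states.

At a given height, a sum of generic layers of one type stops growing as soon as it fails to grow once. We may therefore cap the entries of a state at $2|\mathcal A|$. The set of states is then finite and independent of $L$, and every state has probability bounded below.

By \eqref{gens}, the minors that determine $\delta_j$ are Laurent polynomials over $\mathbb Q(\omega)$ in the variables $e^{iy_1/Q},e^{iy_2/Q}$ of the layers. Apply the automorphisms $\omega\mapsto\omega^a$ of this field. They show that $\delta_j$ is invariant under the permutations $z\mapsto az$, which act transitively on the nonzero heights.

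Let $\Pi(\tau)$ be the probability of one of the boundedly many events $\{\delta_j\ge r\}$, and let $I(\tau)$ be the sum of its influences. All influences are equal, so Theorem \ref{kkl} gives $I\ge c\,\Pi(1-\Pi)\log(L-1)$.

Next, take a nonconstant increasing event for a single state. Its probability has derivative in $\tau$ at least some $c'>0$, because at some state it is caused by adding one layer. The product rule now gives $\Pi'\ge c'I$.

Consequently $\Pi$ passes from $1/\log L$ to $1-1/\log L$ within an interval of length $o(1)$. Outside that interval the integral of $I$ is $O(1/\log L)$. So we can choose $\tau$ with $I(\tau)=o(1)$ for all the events at once.

If a height $z'\ne0$ is influential for none of the events, then almost surely deleting its layers leaves $T\cap S^0$ unchanged. The same holds for resampling its layers. Resample the heights one after another. By the union bound, $T\cap S^0$ agrees with an independent copy of itself with probability $1-o(1)$. Hence there is a deterministic subspace $K_j$ with $T\cap S^0=K_j$ with probability $1-o(1)$. Also with probability $1-o(1)$ no height is influential, and then $K_j\subset S^{z'}$ for every $z'$.

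The law of the configuration is invariant under translation by any $(y,z)$. The same statements therefore hold for $T_j(y,z)$ and the translate $K_j(y,z)$. Let $W_z$ be the sum of the $K_j(y,z)$ over all $j$ and $y$. At most $2|\mathcal A|$ summands suffice, which gives both inclusions. Finally, $W_0$ is invariant under horizontal translations. These act on different fibres by different characters, so $W_0$ is a direct sum of spaces $U_\xi$.
\end{proof}

\begin{lemma}\label{corank}
For large $L$ there is a configuration of at most $(1+2\gamma)L$ layers, with at least one at every height, for which $S$ has codimension at most $2\gamma Q^2L$ in $E$.
\end{lemma}
\begin{proof}
By Lemma \ref{stationary}, Markov's inequality and the law of large numbers, some configuration has the following three properties.
\begin{itemize}
\item There are at most $2\gamma L$ layers besides the base layers.
\item For a set $Z$ of $L-o(L)$ heights, $W=\sum_{z\in Z}W_z$ is contained in every $S^{z'}$.
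\item For each $j$, at least $(1-\gamma)L/s-o(L)$ heights $z\in Z$ carry a base layer of type $j$ whose space $T$ satisfies $T\cap S^z\subset W_z$.
\end{itemize}
Let $\rho_j$ be the dimension of the image of $T_j(y,z)$ in $E_z/W_z$. It does not depend on $y$ or $z$. Adding the spaces of these base layers to $W$ one at a time gives
\begin{equation}\label{lower}
\operatorname{codim}W\ge(1-\gamma)L\,s^{-1}\sum_j\rho_j-o(L).
\end{equation}

Put $k_\xi=\dim U_\xi$. The part of $W$ over $\xi$ has dimension at least $\min(n_\xi,k_\xi|Z|)-1$. This follows from Lagrange interpolation if $k_\xi=1$, and from Hermite interpolation if $k_\xi=2$. Let $G$ be the set of $\xi$ with $(1-\gamma)^2p(|\xi|)>k_\xi$. Then
\begin{equation}\label{upper}
\operatorname{codim}W\le LY+o(L),\qquad Y:=\sum_{\xi\in G}\big((1-\gamma)^2p(|\xi|)-k_\xi\big).
\end{equation}
Since $p<2$, we have $k_\xi\le1$ on $G$.

Let $C$ be a coset of $\Lambda_j$ that meets $G$, and put $C_0=\{\xi\in C\cap G:k_\xi=0\}$. The vectors \eqref{gens} belonging to $C$ contribute at least $\rk C_0+1$ to $\rho_j$. If $C_0\neq\emptyset$, this number is the dimension of the space of affine functions on the fibres over $C_0$. If $C_0=\emptyset$, use that $U_\xi$ is a proper subspace for $\xi\in C\cap G$. By admissibility,
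\[\rk C_0+1\ge\rk(C\cap G)+1-\sum_{C\cap G}k_\xi\ge\sum_{C\cap G}(m_j(\xi)-k_\xi).\]
Summing over $C$ and using \eqref{riemann}, we find
\[s^{-1}\sum_j\rho_j\ge\sum_G(p(|\xi|)-k_\xi)-\gamma^2Q^2\ge(1-\gamma)^{-2}Y-\gamma^2Q^2 .\]
Together with \eqref{lower} and \eqref{upper}, this gives $Y\ge(1-\gamma)^{-1}Y-\gamma^2Q^2-o(1)$. Thus $Y\le\gamma Q^2+o(1)$. Since $W\subset S$, the codimension bound follows from \eqref{upper}. It remains to add a layer at each height that has no base layer.
\end{proof}

\subsection{Completing the rule}
Let $U$ be the space of real trigonometric polynomials on $\mathbb T$ with mean zero and frequencies of norm less than $1$. Call a nonzero positive atomic measure \emph{exact} if it annihilates $U$. Call it \emph{regular} if no nonzero $f\in U$ vanishes doubly at all its nodes.

\begin{lemma}\label{complete}
Suppose an exact measure has $N$ nodes, and the space $U'\subset U$ of functions vanishing doubly at them has dimension $c$. Then there is an exact regular measure with at most $N+2c$ nodes.
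\end{lemma}
\begin{proof}
No nonzero function in $U'$ is nonnegative. So the origin is interior to the convex hull of the point evaluations on $U'$. By Steinitz's theorem it is interior to the convex hull of at most $2c$ of them, say at points $y_i$. These evaluations span the dual of $U'$, and $\sum b_i\delta_{y_i}$ annihilates $U'$ for suitable $b_i>0$.

Consider the functional in $U^*$ as a function of the old nodes, the old weights, and new weights at the $y_i$. At the given measure, the derivative in the old variables has as its image the annihilator of $U'$. The full derivative is therefore onto, and its kernel contains a vector whose new weights are the $b_i$. By the implicit function theorem this vector is tangent to a curve of measures annihilating $U$. For a small positive parameter all weights are positive and the derivative is still onto. That implies regularity.
\end{proof}

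\begin{thm}\label{flat}
For every $\gamma'>0$ there are $R>1$ and a lattice-periodic positive atomic measure $\nu$ on $\R^3$, with node set $X$, such that:
\begin{enumerate}
\item $X$ has at most $(1+\gamma')/(24\pi^2)$ points per unit volume;
\item $\nu$ has mean $1$, and its Fourier coefficients vanish at all nonzero frequencies of norm less than $R$;
\item no nonzero function of polynomial growth with spectrum in the closed unit ball vanishes doubly on $X$.
\end{enumerate}
\end{thm}
\begin{proof}
Take the configuration of Lemma \ref{corank}. Give each height total weight $1$, shared equally by its layers and spread uniformly over each layer. Every layer annihilates the frequencies with $\xi\ne0$, because $\Lambda_j\cap\mathbb D=\{0\}$. The sum over the heights annihilates those with $\xi=0$ and $\eta\ne0$, because $J<L$. So this measure is exact.

Lemma \ref{complete} gives an exact regular measure with $(\sqrt3/2+O(\gamma))Q^2L$ nodes. The torus has volume $(2\pi)^3Q^2J$, so there are at most $(1+O(\gamma))/(24\pi^2)$ nodes per unit volume. Extend the measure periodically, contract space by the factor $R=(1-3/Q)^{-1}$, and normalize the mean. For small $\gamma$ this gives the first two properties.

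The new frequency lattice has covering radius $\rho\le R/Q<R-1$. Let $F$ be a function as in the third property that vanishes doubly on $X$. Let $\phi\ne0$ be a Schwartz function whose spectrum is a sufficiently small ball about the origin. For $|\zeta|\le\rho$, the periodization of $e^{-i\zeta\cdot x}\phi F$ has frequencies of norm less than $R$ and vanishes doubly on $X$. It has mean zero by exactness, so it is zero by regularity. Its coefficients are, up to a constant, the values of $\widehat{\phi F}$ on the coset of $\zeta$. These cosets cover $\R^3$, and hence $F=0$.
\end{proof}

\section{Cubature over the sphere, the simplex and the ball}\label{curved}
Let $\sigma$ be the surface measure and $d$ the geodesic distance on $\mathcal S^3$, so that $\sigma(\mathcal S^3)=2\pi^2$. Let $\Gamma\subset O(4)$ be a finite group and $\mu=w\sigma$ a finite $\Gamma$-invariant measure. We assume that $w$ is continuous and positive outside a closed null set. We also assume that $\mu$ is \emph{doubling}: doubling the radius of a cap multiplies its measure by at most a constant.

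Let $\Omega$ be a closed polyhedral fundamental domain of $\Gamma$. Let $V_t$ be the space of invariant polynomial functions of degree at most $t$, with the norm $\|f\|=\int_\Omega|f|\dd\mu$. Put
\[Hf=|f|+|\nabla f|/t,\qquad f^*(y)=\max_{y'\in\mathcal S^3}|f(y')|\,(1+t\,d(y,y'))^{-\beta}.\]

\begin{thm}[Dai \cite{Dai}]\label{dai}
If $\mu$ is doubling and $\beta$ is large enough, then there is $C_0$ such that $\int f^*\dd\mu\le C_0\int|f|\dd\mu$ for all $t\ge1$ and all polynomials $f$ of degree at most $t$.
\end{thm}

Fix such a $\beta$. By invariance, $\int_\Omega f^*\dd\mu\le C_0\|f\|$ on $V_t$. We also have
\begin{equation}\label{bern}
f^*(y)\le(1+t\,d(y,y'))^\beta f^*(y'),\qquad|\nabla f|\le Ctf^*,\qquad|\nabla^2f|\le Ct^2f^* .
\end{equation}
To see the last two bounds, restrict $f$ to a great circle traversed at speed $1/t$. The restriction has spectrum in $[-1,1]$, so it equals its convolution with a fixed Schwartz function.

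Let $\psi:\R^3\to\mathcal S^3$ be the exponential map at some point. It is $1$-Lipschitz.

\begin{lemma}\label{blowup}
Let $t_k\to\infty$ and $|x_k|\le1$. Let $f_k$ have degree at most $t_k$ and satisfy $f_k^*(\psi(x_k))\le1$. Then $F_k(v)=f_k(\psi(x_k+v/t_k))$ satisfies $|F_k(v)|\le(1+|v|)^\beta$. A subsequence converges locally in $C^1$ to a function $F$ with spectrum in the closed unit ball.
\end{lemma}
\begin{proof}
The bound is immediate. Convergence follows from \eqref{bern} and the Arzel\`a--Ascoli theorem.

Fix $v\in\R^3$ and a unit vector $u$. For bounded $a$, the curve $a\mapsto\psi(x_k+(v+au)/t_k)$ stays within $O(t_k^{-2})$ of the geodesic with the same initial data. That geodesic has speed at most $1/t_k$. The restriction of $f_k$ to it has spectrum in $[-1,1]$ and is bounded by $(1+|v|+|a|)^\beta$. Hence $a\mapsto F(v+au)$ has spectrum in $[-1,1]$ for every $v$. So the spectrum of $F$ lies in the slab $|\xi\cdot u|\le1$, for every $u$.
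\end{proof}

\begin{lemma}\label{correct}
For every $C_1$ there is $\delta>0$, independent of $t$, with the following property. Let $\lambda$ be a positive measure with $N$ atoms such that, for all $f\in V_t$,
\[\text{\rm(a)}\ \Big|\int f\dd\lambda-\int_\Omega f\dd\mu\Big|\le\delta\|f\|,\qquad
\text{\rm(b)}\ \|f\|\le C_1\!\int Hf\dd\lambda,\qquad
\text{\rm(c)}\ \int f^*\dd\lambda\le C_1\|f\|.\]
Then some positive measure with at most $N$ atoms agrees with $\mu|_\Omega$ on $V_t$.
\end{lemma}
\begin{proof}
Write $\lambda=\sum c_i\delta_{y_i}$. Let $u=(a_i,v_i)_i$, with $a_i\in\R$ and $v_i$ tangent at $y_i$, and put $|u|=\max_i\max(|a_i|,|v_i|)$. Define $\Phi(u)\in V_t^*$ by
\[\Phi(u)f=\sum_ic_i(1+a_i)f(\exp_{y_i}(v_i/t))-\int_\Omega f\dd\mu .\]
By (b) and separation, $\Phi'(0)$ maps the ball $|u|\le r$ onto a set containing the ball of radius $r/C_1$. By (a), (c) and \eqref{bern}, we have $\|\Phi(u)-\Phi'(0)u\|\le\delta+C'r^2$ for $|u|\le r<1$.

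Choose $r<1$ and $\delta$ with $\delta+C'r^2\le r/C_1$. On the ball $|u|\le r$, the map
\[u\mapsto\{u':|u'|\le r,\ \Phi'(0)u'=\Phi'(0)u-\Phi(u)\}\]
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There $\Phi(u)=0$, and all weights are positive.
\end{proof}

\begin{thm}\label{invariant}
Under the assumptions of this section, there is a positive measure on $\mathcal S^3$ with at most $(1+o(1))\,t^3/(12|\Gamma|)$ atoms that agrees with $\mu$ on $V_t$.
\end{thm}
\begin{proof}
By invariance it suffices to treat $\mu|_\Omega$. Fix $\nu$, $X$ and $R$ from Theorem \ref{flat}.

\textbf{A local sampling inequality.} There is $M$ such that, for $t\ge M^2$, $|x|\le1$ and every $f$ of degree at most $t$,
\begin{equation}\label{local}
|f(\psi(x))|\le\frac{f^*(\psi(x))}{2C_0}+M\sum_{v\in X,\ |v-tx|\le M}Hf(\psi(v/t)).
\end{equation}
Otherwise take counterexamples with $M\to\infty$, normalized by $f^*(\psi(x))=1$. By periodicity we may assume that the sets $X-tx$ converge to a translate of $X$. Lemma \ref{blowup} gives a limit $F$ that vanishes doubly on this translate and has $F(0)\ne0$. This contradicts Theorem \ref{flat}. By rotation, $M$ does not depend on the choice of $\psi$.

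\textbf{Patching.} Let $\varepsilon>0$ be small. By Vitali's covering theorem, finitely many disjoint closed caps $\psi_i(B_i)$ cover $\Omega$ up to $\sigma$-measure less than $\varepsilon$. Here each $\psi_i$ is an exponential map, and $B_i$ is a ball of radius at most $1$ about the origin on which the Jacobian $j_i$ of $\psi_i$ is at least $1-\varepsilon$. We take the caps in the interior of $\Omega$, within the open set where $w$ is continuous and positive.

Choose a continuous $\chi:\Omega\to[0,1]$, supported in the interiors of the caps, such that the closure $Z$ of $\{\chi<1\}$ has $\sigma(Z)\le\varepsilon$. Put $g_i=j_i\cdot(\chi w)\circ\psi_i$ on $B_i$, extend it by zero, and define
\[\mu_t=(1-\chi)\mu|_\Omega+t^{-3}\sum_i\sum_{v\in X}\nu(\{v\})\,g_i(v/t)\,\delta_{\psi_i(v/t)} .\]
We claim that for large $t$ this measure satisfies (b) and (c) with a constant independent of $\varepsilon$, and (a) with $\delta=o(1)$.

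For (c), use \eqref{bern} to bound the term of each atom by a constant times the integral of $f^*\dd\mu$ over the image of the ball of radius $1/t$ about $v/t$. These balls have bounded overlap, so Theorem \ref{dai} applies.

For (b), note that $\mu\le2\mu_t$ on $\{\chi\le1/2\}$. On $\{\chi>1/2\}$ integrate \eqref{local} against $\mu$. The first term contributes at most $\|f\|/2$. For large $t$, the functions $\chi$ and $w$ are almost constant on the caps at scale $M/t$. A node $v$ therefore contributes at most $CM^4t^{-3}g_i(v/t)Hf(\psi_i(v/t))$. Since the weights of $\nu$ are bounded below, (b) follows.

For (a), take a Schwartz function $\phi$ with integral $1$ and spectrum in the open ball of radius $R-1$. Let $\nu^x$ be the translate of $\nu$ by $-tx$. The error on the $i$-th cap equals $\int_{\R^3}e_t(x)\dd x$, where
\[e_t(x)=\int\phi(v)\,(g_i\cdot f\circ\psi_i)(x+v/t)\,\big(\mathrm d\nu^x(v)-\mathrm dv\big).\]
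We have $|e_t(x)|\le o(1)f^*(\psi_i(x))$, uniformly in $f$ and in $x\in B_i$. Indeed, along a normalized sequence of counterexamples, Lemma \ref{blowup} and dominated convergence give the limit $g_i(x)\int\phi F\,(\mathrm d\nu'-\mathrm dv)$, with $\nu'$ a translate of $\nu$. This is zero by Poisson summation and the second property in Theorem \ref{flat}.

The points $x\notin B_i$ are at a distance bounded below from the support of $g_i$. They contribute $o(1)\|f\|$, because $\phi$ decays rapidly and $\max|f|\le(1+\pi t)^\beta\min f^*$. Now Theorem \ref{dai} gives (a).

\textbf{Discretizing the remainder.} Let $0<h<1$. Move the mass $(1-\chi)\mu|_\Omega$ to the nearest points of a maximal $h/t$-separated subset of $Z$. By \eqref{bern}, the integrals of $f$ and of $Hf$ change by at most $Ch\|f\|$, and the integral of $f^*$ grows by at most a factor $2^\beta$. We can therefore fix $h$, independently of $\varepsilon$, so that Lemma \ref{correct} applies for all large $t$. The number of atoms is at most
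\[\Big(\frac{1+\gamma'}{24\pi^2}\cdot\frac{2\pi^2}{(1-\varepsilon)|\Gamma|}+C\varepsilon h^{-3}+o(1)\Big)t^3 .\]
Let $\varepsilon\to0$ and then $\gamma'\to0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $K$ be $\Delta_3$, $\mathcal S^3$ or $B^3$, and let $\mu$ have a positive continuous density with respect to the uniform measure on $K$. On $\Delta_3$ the density may be multiplied by $\prod_ix_i^{\alpha_i}$, and on $B^3$ by $(1-|\mathbf x|^2)^\alpha$, with exponents greater than $-1$. Then \eqref{claim} holds.

Moreover, the positive continuous densities for which $N_t(\mu)\ge D_t/4$ for all $t$ form a residual set in the supremum norm. For these densities, $N_t(\mu)/D_t\to1/4$.
\end{thm}
\begin{proof}
For the sphere, apply Theorem \ref{invariant} with trivial $\Gamma$, and note that $D_t\sim t^3/3$.

For the tetrahedron, the map $\mathbf x\mapsto(x_1^2,\dots,x_4^2)$ sends $\mathcal S^3$ onto $\Delta_3$. Polynomials of degree at most $t$ pull back into $V_{2t}$, where $\Gamma$ is the group of the $16$ sign changes. The measure $\mu$ is the image of $w\sigma$, where $w$ is a positive continuous function times $\prod|x_i|^{2\alpha_i+1}$. This weight is doubling, since the cap of radius $r$ about $\mathbf x$ has measure comparable to $r^3\prod(|x_i|+r)^{2\alpha_i+1}$. The image of the rule of Theorem \ref{invariant} has at most $(1+o(1))t^3/24$ nodes, while $D_t\sim t^3/6$.

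For the ball, argue in the same way with the projection that forgets $x_4$. The degree stays $t$, the group has order $2$, and again $D_t\sim t^3/6$.

Finally, suppose $4N<D_t$. The moment vectors of measures with at most $N$ atoms form a semialgebraic set of dimension at most $4N$, which is nowhere dense in $\R^{D_t}$. The moment map $\mathcal C(K)\to\R^{D_t}$ is linear, continuous and onto, hence open. So the preimage of that set is nowhere dense. Take the union over $t$.
\end{proof}

\section{Concluding remarks}\label{conclusion}
Theorem \ref{main} shows that, in dimension three, the cubature GMP considered in \cite{KdK} has feasible solutions with asymptotically a quarter of the atoms guaranteed by the general theory. It does not say that minimizing a given linear objective over \eqref{gmp} finds one of them. The proof gives no rate for the $o(1)$ term and no efficient algorithm.

Two questions are left open here. First, our lower bound concerns generic densities, and a measure with symmetries may admit smaller rules. Second, we have not treated dimensions greater than three. The same approach would need, in one dimension lower, a lattice with the property of Proposition \ref{balance}. In particular, almost every ball whose radius is the minimum distance of that lattice would have to contain an affinely spanning set of lattice points.

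\end{document}
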